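\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Lc{\mathcal{L}}
\def\Nc{\mathcal{N}}
\def\Gc{\mathcal{G}}
\def\Cc{\mathcal{C}}
\def\Rc{\mathcal{R}}
\def\eps{\varepsilon}
\def\one{\boldsymbol{1}}
\def\Otil{\widetilde O}
\def\Poi{\operatorname{Poi}}

\begin{document}
\title{Sharp Overflow Asymptotics for Join-The-Shortest-Queue-d Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Join-the-Shortest-Queue-$d$ system with $n$ exponential servers, Poisson arrivals and fixed $d\ge2$ is studied in steady state. The loss probability with buffer size $K$, and the queue length tail without buffer, are determined up to a factor $1+O(n^{-c})$. The estimate is uniform over all buffer sizes, all levels and all loads $\eta\le\lambda\le 1-n^{-1+\eta}$, for any fixed $\eta\in(0,1)$. In this range, the doubly exponential mean-field formula for the loss probability is asymptotically exact if and only if its value is much larger than $n^{-d^2}$ when servers are sampled without replacement, and much larger than $n^{-d}$ when they are sampled with replacement. Past these thresholds the decay is geometric, with an explicit ratio and an explicit polynomial prefactor. The rescaled times of losses are shown to be asymptotically Poisson.
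\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Consider $n$ servers working in parallel, each with its own queue and with exponential service times of mean one. Tasks arrive as a Poisson process of rate $n\lambda$, where $\lambda<1$. Under the join-the-shortest-queue-$d$ (JSQ($d$)) policy, with $d\ge2$ fixed, each task samples $d$ servers at random and joins the least loaded of them. If the system has buffer $K$, the task is lost when every sampled server already holds $K$ tasks.

Denote by $B_k$ the steady-state probability that all sampled queues have length at least $k$. Thus $B_K$ is the loss probability, and in the system without buffer $\lambda B_k$ is the probability that a given queue is longer than $k$. Mean-field theory predicts $B_k\approx q_k^d$, where $q$ is the equilibrium of the limiting differential equations. Without buffer, $q_k=\lambda^{(d^k-1)/(d-1)}$. At a fixed load this prediction drops below $1/n$ after about $\log_d\log n$ levels, and from there on it cannot be justified by approximations with an additive error of order $1/n$.

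In this work we determine $B_k$ with relative error $O(n^{-c})$, simultaneously for all $k\le K\le\infty$ and all loads $\eta\le\lambda\le1-n^{-1+\eta}$, where $\eta>0$ is fixed (see Theorem \ref{thm:main}). For example, let $d=2$ and let the two sampled servers be distinct. If $\ell$ is the first level with $nq_\ell\le n^{1/3}$ and $\theta=nq_\ell$, then
\[
B_k=\big(1+O(n^{-c})\big)\times
\begin{cases}
q_k^2,& k\le\ell,\\[1mm]
q_\ell^2\,(1+3\theta+\theta^2)\Big(\dfrac{\lambda}{n-1}\Big)^{2(k-\ell)},& k>\ell.
\end{cases}
\]
For general $d$ and the same loads, the prediction $q_k^d$ is asymptotically exact if and only if $q_k^d\gg n^{-d^2}$. If servers are sampled with replacement, the condition becomes $q_k^d\gg n^{-d}$ (see Corollary \ref{cor:meanfield}). The two sampling schemes have the same mean-field limit, but for large buffers one more waiting place multiplies the loss probability by a factor of order $n^{-d(d-1)}$ under the first and $n^{-(d-1)}$ under the second. We also find the tails of the longest queue and of the waiting time (Corollary \ref{cor:tails}), and show that losses form an asymptotically Poisson stream (Theorem \ref{thm:poisson}).

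The doubly exponential formula is due to \cite{VDK,Mitz}, and Gaussian fluctuations around the mean-field limit were obtained in \cite{Graham}. Our starting point is the paper of Wang and Wu \cite{WW}. They prove moderate deviation principles on finite time intervals, with and without buffer, and ask how the rate functions behave as $K\to\infty$. They also show that the two sampling schemes give the same moderate deviations for the empirical measure. In those results $n$ tends to infinity before $K$ does. Here $K$ may depend on $n$ in any way, and for large $K$ the relevant rare event involves a bounded number of servers, which the moderate deviation scale does not see. Large deviations for JSQ and for a growing number of choices are treated in \cite{BFW,BW}.

The closest earlier results concern sampling with replacement, at a fixed load and without buffer. Luczak and McDiarmid \cite{LM06} prove that the longest queue is concentrated on two values, that it exceeds them by $r=O(\log n)$ with probability $e^{-\Omega(r\log n)}$, and that the queue length tail differs from $q$ by at most $O(n^{-1}\log^2n)$; see also \cite[(3) and (7)]{LM07}. Luczak and Norris \cite{LN} show that, on bounded time intervals, the last occupied level behaves as an $M/M/\infty$ queue. That queue is the source of our polynomial prefactor. For a fixed number of servers, the principle that overflow is caused by a set of servers acting as one pooled server appears in Foley and McDonald \cite{FM}. In heavy traffic, additive error bounds for $d=2$ are given in \cite{Ying}, and \cite{Kal} shows that the centered empirical measure has a random limit when $1-\lambda=1/n$. To our knowledge, no earlier result gives $B_k$ with vanishing relative error uniformly in $k$, even at a fixed load.

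Section \ref{sec:model} sets up the model, and Section \ref{sec:results} states the results. Theorem \ref{thm:main} is proved in Section \ref{sec:proof} and Theorem \ref{thm:poisson} in Section \ref{sec:poisson}. The corollaries are derived in Section \ref{sec:cor}. Appendix \ref{sec:poly} establishes the properties of the prefactor.

\section{Model setup and mean-field equilibrium}\label{sec:model}

Write $(x)_a:=x(x-1)\dotsm(x-a+1)$, with $(x)_0:=1$, and let $\Poi(\theta)$ denote a Poisson variable of mean $\theta$. We fix an integer $d\ge2$ and $\eta\in(0,1)$, and assume
\begin{equation}\label{eq:load}
\eta\le\lambda\le1-n^{-1+\eta}.
\end{equation}
The buffer $K$ is a positive integer or $\infty$. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. All constants, and the meaning of ``large'', depend only on $d$, $\eta$ and any auxiliary fixed parameters. They never depend on $\lambda$, $K$ or the level $k$.

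We treat two sampling schemes, with ties broken uniformly in both.
\begin{itemize}
\item[(S1)] The $d$ servers are sampled uniformly without replacement. Set $h(x):=(x)_d$ and $\kappa:=d$.
\item[(S2)] The $d$ servers are sampled uniformly with replacement. Set $h(x):=x^d$ and $\kappa:=1$.
\end{itemize}
Thus $\kappa$ is the smallest number of servers that can contain a whole sample. Define
\[
\eps:=\frac{\lambda n}{h(n)},\qquad b(x):=\eps h(x),\qquad \bar b(x):=\lambda n\Big(\frac xn\Big)^d,\qquad
\rho:=\frac{b(\kappa)}{\kappa}=
\begin{cases}\lambda\big/\binom{n-1}{d-1}&\text{under (S1)},\\ \lambda/n^{d-1}&\text{under (S2)}.\end{cases}
\]
Here $b(x)$ is the arrival rate of tasks whose sample lies in a given set of $x$ servers. Both $\eps$ and $\rho=(\kappa-1)!\,\eps$ are of order $n^{1-d}$. For integers $1\le x\le n$,
\begin{equation}\label{eq:bbar}
0\le\bar b(x)-b(x)\le C,\qquad b(x)=\bar b(x)\big(1+O(1/x)\big).
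\end{equation}

Let $X_i$ be the number of tasks at server $i$, let $M:=\max_iX_i$, and let $N_k:=\#\{i:X_i\ge k\}$, with $N_\infty:=0$. Each transition changes exactly one $N_k$, and for $1\le k\le K$,
\begin{equation}\label{eq:rates}
N_k\to N_k+1\ \text{ at rate }b(N_{k-1})-b(N_k),\qquad N_k\to N_k-1\ \text{ at rate }N_k-N_{k+1}.
\end{equation}
Denote by $\Lc$ the generator of $X=(X_1,\dotsc,X_n)$. Let $\Gamma F:=\Lc(F^2)-2F\Lc F$, the sum over transitions of the rate times the squared increment of $F$. The total jump rate is at most $2n$, and each $X_i$ jumps at rate at most $d+1$. Since $\Lc\sum_iX_i^2\le2n-2(1-\lambda)\sum_iX_i$, there is a unique stationary law $\pi$. The symbols $\P$ and $\E$ always refer to the stationary system. By truncation and dominated convergence,
\begin{equation}\label{eq:stat}
\E\,\Lc F=0\quad\text{for every $F$ with bounded increments.}
\end{equation}

The quantities of interest are
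\[
\mu_k:=\E\,b(N_k),\qquad B_k:=\frac{\mu_k}{\lambda n}.
\]
The function $S_k:=\sum_{j\ge k}N_j$ increases at rate $b(N_{k-1})-b(N_K)$ and decreases at rate $N_k$. Hence
\begin{equation}\label{eq:balance}
\E N_{k+1}=\mu_k-\mu_K\le\mu_k,\qquad k\le K,
\end{equation}
where $\mu_\infty=0$.

The mean-field equilibrium $q=(q_k)$, denoted by $Q^*(K)$ in \cite{WW}, is defined by
\begin{equation}\label{eq:q}
q_0=1,\qquad q_k=\lambda\,(q_{k-1}^d-q_K^d)\quad(1\le k\le K),
\end{equation}
with $q_k:=0$ for $k>K$ and $q_\infty:=0$. For $K=\infty$ this gives $q_k=\lambda^{(d^k-1)/(d-1)}$. For $K<\infty$, solving \eqref{eq:q} backward expresses $q_0$ as a continuous function of $q_K$ that increases strictly from $0$ to $\infty$, so there is exactly one nonnegative solution. It is decreasing in $k$, because $q_k-q_{k+1}=\lambda(q_{k-1}^d-q_k^d)$. Set $m_k:=nq_k$. From \eqref{eq:q},
\begin{equation}\label{eq:m}
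q_k\le q_{k-1}^d,\qquad m_k\le\bar b(m_{k-1})\le(1+q_k)m_k,\qquad 1\le k\le K.
\end{equation}

\section{Sharp overflow asymptotics}\label{sec:results}

We first define the prefactors. Let $\Psi_d(\theta):=\E[\Poi(\theta)^d]=\theta+\dotsb+\theta^d$, a polynomial with nonnegative coefficients. For $1\le j\le d$ and integers $a\ge0$, define numbers $\gamma_{j,a,i}$ by the polynomial identity
\begin{equation}\label{eq:gamma}
(v+a+j)_{j-1}\,(v+a)_{d-j}=\sum_{i=0}^{d-1}\gamma_{j,a,i}\,(v)_i.
\end{equation}
Define polynomials $P_{j,a}(\theta)$ by $P_{0,a}:=\theta^a$ and
\begin{equation}\label{eq:P}
(a+j)P_{j,a}=a\theta P_{j,a-1}+j\sum_{i=0}^{d-1}\gamma_{j,a,i}P_{j-1,a+1+i},\qquad 1\le j\le d,
\end{equation}
and set $\Phi_d(\theta):=P_{d,0}(\theta)/((d-1)!\,\theta)^d$. Here and below, a term with coefficient $a=0$ or $j=0$ is omitted. The following lemma is proved in Appendix \ref{sec:poly}.

\begin{Lemma}\label{lm:poly}
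The numbers $\gamma_{j,a,i}$ are nonnegative, $P_{d,0}$ is monic of degree $d^2$, and $\Phi_d$ is a polynomial with nonnegative coefficients and $\Phi_d(0)=1$. Moreover, $\Phi_2(\theta)=1+3\theta+\theta^2$.
\end{Lemma}

Define the critical level and its mean-field occupancy by
\begin{equation}\label{eq:ell}
\ell:=\min\{k:m_k\le n^{1/3}\},\qquad\theta:=m_\ell.
\end{equation}
The exponent $1/3$ could be replaced by any smaller positive number (see Lemma \ref{lm:threshold}). Set
\begin{equation}\label{eq:Bhat}
\text{(S1):}\ \ \hat B_k:=\begin{cases}q_k^d,&k\le\ell,\\ q_\ell^d\,\Phi_d(\theta)\,\rho^{d(k-\ell)},&k>\ell,\end{cases}
\qquad
\text{(S2):}\ \ \hat B_k:=\begin{cases}q_k^d,&k<\ell,\\ n^{-d}\,\Psi_d(\theta)\,\rho^{k-\ell},&k\ge\ell,\end{cases}
\end{equation}
and $\hat\mu_k:=\lambda n\hat B_k$.

\begin{Theorem}[Overflow probabilities]\label{thm:main}
There exist $c>0$ and $n_0$, depending only on $d$ and $\eta$, such that under either sampling scheme
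\[
\Big|\frac{B_k}{\hat B_k}-1\Big|\le n^{-c}
\]
for all $n\ge n_0$, all $\lambda$ satisfying \eqref{eq:load}, all $K\le\infty$ and all integers $1\le k\le K$.
\end{Theorem}

Let $Y_k(t)$ count the arrivals in $(0,t]$ that find all sampled queues of length at least $k$. For $k=K$ these are the lost tasks.

\begin{Theorem}[Overflow times]\label{thm:poisson}
Let $n\to\infty$, and let $\lambda$, $K$ and $k$ depend on $n$ in any way subject to \eqref{eq:load} and $1\le k\le K$. In the stationary system, $(Y_k(t/\hat\mu_k))_{t\ge0}$ converges in distribution, in the Skorokhod topology, to a Poisson process of rate one. In particular, when $K<\infty$, the time of the first loss multiplied by $\hat\mu_K$ is asymptotically exponential with mean one. When $K=\infty$ and $k\ge\ell$,
\begin{equation}\label{eq:runmax}
\sup_{t\ge0}\Big|\P\Big(\max_{0\le s\le t}M(s)\le k\Big)-e^{-\hat\mu_kt}\Big|\to0.
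\end{equation}
\end{Theorem}

Theorem \ref{thm:main} identifies the exact range of validity of the mean-field formula.

\begin{Corollary}\label{cor:meanfield}
Along any sequence as in Theorem \ref{thm:poisson}, $B_k/q_k^d\to1$ if and only if $n^\kappa q_k\to\infty$.
\end{Corollary}

\begin{Corollary}\label{cor:tails}
Assume \eqref{eq:load} and $K=\infty$. Then, uniformly in $k$,
\[
\P(X_1>k)=\big(1+O(n^{-c})\big)\lambda\hat B_k\quad(k\ge1),\qquad
\P(M>k)=\big(1+O(n^{-c})\big)\lambda n\hat B_k\quad(k\ge\ell).
\]
Under first-come-first-served service, a task waits longer than $t$ before entering service with probability $(1+O(n^{-c}))\sum_{k\ge0}e^{-t}t^k\hat B_{k+1}/k!$, uniformly in $t\ge0$.
\end{Corollary}

\begin{Remark}\label{rmk:load}
The exponent $-1$ in \eqref{eq:load} cannot be improved. Let $K=\infty$. Balancing the flow between $\{S_1\le w\}$ and $\{S_1>w\}$ gives $\P(S_1=w+1)\ge\lambda\P(S_1=w)$. Hence $\mu_k\ge\P(M>k)\ge\P(S_1>nk)\ge\lambda^{nk+1}$. If $n$ is large and $n(1-\lambda)\le\frac12\log n$, then $\lambda^n>\rho^\kappa$, and $B_k/\hat B_k\to\infty$ as $k\to\infty$.
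\end{Remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove a statement about measures that are only approximately stationary, since this will also give Theorem \ref{thm:poisson}. Fix $A<\infty$ and a level $1\le k\le K$. For a nonnegative measure $\nu$ on the state space, write $\nu(F):=\int F\,d\nu$.

\begin{Condition}\label{con:nu}
\emph{(a)} $\nu\le\pi$. \emph{(b)} $|\nu(\Lc F)|\le A\hat\mu_k\|F\|_\infty$ for every bounded $F$.
\end{Condition}

\begin{Proposition}\label{prop:nu}
Under Condition \ref{con:nu}, $\nu(b(N_k))=\big(\nu(1)+O(n^{-c})\big)\hat\mu_k$.
\end{Proposition}

Theorem \ref{thm:main} is the case $\nu=\pi$. In Section \ref{sec:conc} we show that the levels below $\ell$ are close to their mean-field values. In Section \ref{sec:upper} we bound the probability of a configuration above level $\ell$ in terms of the number of arrivals needed to build it. In Section \ref{sec:exact} these bounds let us close the moment equations at levels $\ell$ and $\ell+1$, and show that higher up the $\kappa$ longest queues behave as one queue with load $\rho$.

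An event is called \emph{negligible} if its probability is at most $\exp(-n^c)$ for some $c>0$. We write $Z\prec z$ if $\{|Z|>n^\delta z\}$ is negligible for every fixed $\delta>0$.

\subsection{Concentration around the equilibrium}\label{sec:conc}

We use the following version of the drift bound of Hajek \cite{Hajek}.

\begin{Lemma}\label{lm:drift}
Let $H$ have increments bounded by $1$, let $0<t\le1/2$ and $x>0$, and let $\Nc$ be a set of states. If $\Lc H+t\,\Gamma H\le-1/n$ on $\{H\ge x\}\setminus\Nc$, then
\[
\P(H\ge2x)\le4n^2\big(e^{-tx}+\P(\Nc)\big).
\]
\end{Lemma}

\begin{proof}
Let $g'(u)=e^{t(u-2x)}\wedge1$. Since $0\le g''\le tg'$ almost everywhere, we have $g(u+v)-g(u)\le g'(u)(v+tv^2)$ for $|v|\le1$. Thus $\Lc g(H)\le-g'(H)/n$ on $\{H\ge x\}\setminus\Nc$. Also $\Lc g(H)\le4ne^{-tx}$ on $\{H<x\}$, and $\Lc g(H)\le2n$ everywhere. By \eqref{eq:stat}, $n^{-1}\P(H\ge2x,\,\Nc^c)\le4ne^{-tx}+2n\P(\Nc)$.
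\end{proof}

The next estimate handles very high levels. Its proof uses an $l^p$ version of the state space collapse argument of \cite{ES}.

\begin{Lemma}\label{lm:high}
For each $\delta>0$ there is $c>0$ such that $\P(N_k\ge s)\le\exp(-cks^c)$ for all $k\ge n^\delta$ and $1\le s\le n$. In particular, $M\prec1$.
\end{Lemma}

\begin{proof}
Fix an even integer $p\ge4$ with $(p-1)\delta>1$. Let $\bar X:=S_1/n$ and
\[
y_i:=X_i-\bar X,\qquad G:=\|y\|_{l^p},\qquad\Sigma:=\sum_i|y_i|^{p-1}\ge G^{p-1},\qquad f_i:=y_i^{p-1}-\frac1n\sum_jy_j^{p-1}.
\]
When $X_i$ changes by $\pm1$, $G$ changes by at most $1$, and $G^p$ changes by $\pm pf_i+O(r_i)$, where $r_i:=1+|y_i|^{p-2}+n^{-1}\sum_j|y_j|^{p-2}$. The $f_i$ sum to zero and are ordered in the same way as the $X_i$. So $f_i\le0$ at idle servers and $f_i\ge0$ at full ones.

The first-order contribution of departures to $\Lc G^p$ is $p\sum_{i:X_i=0}f_i\le0$. A task joins a sampled server with the smallest $f_i$, and this value is nonnegative if the task is lost. Keeping only the first two sampled servers, we bound the first-order contribution of arrivals, under either scheme, by
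\[
-\frac{p\lambda}{2n}\sum_{i,j}|f_i-f_j|\le-\frac{p\lambda2^{1-p}}{n}\sum_{i,j}|y_i-y_j|^{p-1}\le-c\,\Sigma.
\]
The last step is Jensen's inequality in $j$.

Suppose $G\ge n^\delta/8$. Then $\Sigma/n\to\infty$, so $\sum_ir_i=o(\Sigma)$ by H\"older's inequality, and $\Lc G^p\le-c\,\Sigma$. Concavity of $u\mapsto u^{1/p}$, and the inequality $|v-u|\le|v^p-u^p|/u^{p-1}$ for $u>0$ and $v\ge0$, give
\[
\Lc G\le\frac{\Lc G^p}{pG^{p-1}}\le-c,\qquad
\Gamma G\le\frac{\Gamma(G^p)}{G^{2p-2}}\le\frac{C\big(n+\sum_i|y_i|^{2p-2}\big)}{G^{2p-2}}\le C.
\]
Lemma \ref{lm:drift} with a small constant $t$ yields
\begin{equation}\label{eq:G}
\P(G\ge z)\le4n^2e^{-cz},\qquad z\ge n^\delta/4.
\end{equation}

Next, $\Lc S_1\le\lambda n-N_1$ and $\Gamma S_1\le2n$. Apply Lemma \ref{lm:drift} to $S_1$ with $t=(1-\lambda)/8$, $x=nk/4$ and $\Nc=\{\bar X\ge k/4,\ n-N_1\ge n(1-\lambda)/2\}$. On $\Nc$ the idle servers force $G\ge(n^\eta/2)^{1/p}k/4$. Hence, by \eqref{eq:G}, $\P(\bar X\ge k/2)\le\exp(-ckn^{\eta/p})$. If instead $\bar X<k/2$ and $N_k\ge s$, then $G\ge s^{1/p}k/2$. Another use of \eqref{eq:G} completes the proof, since $s\le n$.
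\end{proof}

We now compare $N$ with $m$ in a weighted $l^1$ distance, a device used for the mean-field equations in \cite{Mitz}. The main inequality below is a discrete entropy inequality of the type in \cite{CM}. To cover all loads in \eqref{eq:load}, we average it over a family of exact stationary profiles.

\begin{Lemma}\label{lm:bulk}
$\max_k|N_k-m_k|\prec n^{1-\eta/2}$.
\end{Lemma}

\begin{proof}
Let $\zeta:=1-q_1\ge1-\lambda$, $\sigma:=\sqrt{n\zeta}\ge n^{\eta/2}$ and $r:=\sigma/\zeta\le n^{1-\eta/2}$. Let $L_0$ be the least integer with $\zeta d^{L_0-1}\ge\log n$. Then $d^{L_0}\le d^2\zeta^{-1}\log n$ and $L_0=O(\log n)$, and $m_{L_0}\le1$ by \eqref{eq:m}. Fix $\delta>0$ and set
\[
L:=L_0\wedge K,\qquad J:=\lceil n^\delta\rceil\wedge K\ge L,\qquad D:=\max_{1\le k\le L}|N_k-m_k|.
\]
Since $N_k$ and $m_k$ decrease in $k$, we have $|N_k-m_k|\le D+1$ for every $k$.

Extend $\bar b$ from $[0,n]$ to $\R$ by zero on $(-\infty,0]$ and by its tangent line on $[n,\infty)$. The extension is $C^1$, convex, nondecreasing and $d$-Lipschitz. For $|\xi|\le\sigma$, define
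\[
s_0(\xi):=n+\xi,\qquad s_{k+1}(\xi):=\bar b(s_k(\xi))-\bar b(m_K),\qquad a_k:=s_k-s_{k+1},\qquad0\le k\le J.
\]
Then $s_k(0)=m_k$ and $s_k'=\prod_{j<k}\bar b'(s_j)\in[0,d^k]$. Also $a_0=\sigma^2+O(\sigma)\in[0,2\sigma^2]$, and $a_k=\bar b(s_{k-1})-\bar b(s_k)$ for $k\ge1$. By convexity $0\le a_k\le\bar b'(s_{k-1})a_{k-1}$, so $0\le a_k\le2\sigma^2s_k'$. A change of variables now gives
\begin{equation}\label{eq:avg}
\frac1{2\sigma}\int_{-\sigma}^\sigma a_k(\xi)\one_{\{|N_k-s_k(\xi)|<1\}}\,d\xi\le2\sigma.
\end{equation}

Fix $\xi\ne0$. Put $\phi(v):=(v\operatorname{sgn}\xi)^+$, $u_k:=N_k-s_k$ and $\beta_k:=\bar b(N_k)-\bar b(s_k)$. By \eqref{eq:bbar} and \eqref{eq:rates}, for $1\le k\le J$,
\[
\Lc\phi(u_k)=\phi_+\cdot\big(a_k+\beta_{k-1}-\beta_k+O(1)\big)-\phi_-\cdot(a_k+u_k-u_{k+1}),
\]
where $\phi_+:=\phi(u_k+1)-\phi(u_k)$ and $\phi_-:=\phi(u_k)-\phi(u_k-1)$. Both numbers lie between $0$ and $\operatorname{sgn}\xi$, so $\phi_\pm v\le\phi(v)$ for all $v$. If $|u_k|\ge1$, then $\phi_+=\phi_-$, $\phi_-u_k=\phi(u_k)$ and $\phi_+\beta_k=\phi(\beta_k)$. If $|u_k|<1$, then $|\beta_k|\le d$. In both cases
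\[
\Lc\phi(u_k)\le\phi(\beta_{k-1})-\phi(\beta_k)+\phi(u_{k+1})-\phi(u_k)+a_k\one_{\{|u_k|<1\}}+C.
\]

Multiply by $w_k:=\sum_{j=1}^kd^{-j}/j\in[1/d,1]$ and sum by parts over $1\le k\le J$. At the lower boundary, $\phi(\beta_0)=0$ because $u_0=-\xi$. At the upper boundary, $\phi(u_{J+1})\le m_{J+1}\le1$ outside the event $\Nc:=\{N_{J+1}\ge1\}$, which is negligible by Lemma \ref{lm:high}. Since $\phi(\beta_k)\le d\phi(u_k)$, outside $\Nc$ we obtain
\begin{equation}\label{eq:entropy}
\Lc\sum_{k=1}^Jw_k\phi(u_k)\le-\sum_{k=1}^J\frac{d^{-k}}{k(k+1)}\phi(u_k)+\sum_{k=1}^Ja_k\one_{\{|u_k|<1\}}+CJ.
\end{equation}

Let $H$ be the average of $\sum_{k=1}^Jw_k\phi(u_k)$ over $\xi\in[-\sigma,\sigma]$. Its increments are at most $1$. We always have $\phi(u_k)\le|N_k-m_k|$, and for one of the two signs of $\xi$ we have $\sum_{k=1}^L\phi(u_k)\ge D-d^L\sigma$. As $d^L\sigma\le d^2r\log n$,
\begin{equation}\label{eq:HD}
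\frac{D-d^2r\log n}{2d}\le H\le J(D+1).
\end{equation}
Suppose $H\ge x:=n^{3\delta}r$, so that $D\ge n^{2\delta}r/3$. Outside $\Nc$, \eqref{eq:avg} and \eqref{eq:entropy} give
\[
\Lc H\le-\frac{c\,\zeta}{\log^3n}\,n^{2\delta}r+CJ\sigma\le-3\sigma.
\]
Take $t:=\sigma/n$. Then $t\,\Gamma H\le2\sigma$ and $tx=n^{3\delta}$, so $\{H\ge2x\}$ is negligible by Lemma \ref{lm:drift}. Since $\delta$ is arbitrary, \eqref{eq:HD} gives $D\prec r$.
\end{proof}

A bounded number of steps of layered induction, as in \cite{ABKU}, turns this into a relative estimate.

\begin{Lemma}\label{lm:rel}
Uniformly in $k$, $\ N_k-m_k\prec z_k:=n^{-\eta/4}m_k+\sqrt{m_k}+1$.
\end{Lemma}

\begin{proof}
Let $k_0$ be the last level with $q_{k_0}\ge n^{-\eta/4}$, and let $k_1$ be the first with $m_{k_1}\le1$. Lemma \ref{lm:bulk} covers $k\le k_0$, and $k_1-k_0\le C$ by \eqref{eq:m}.

We first show $N_k\prec1+m_k$ by induction on $k_0<k\le k_1\wedge K$. By the induction hypothesis, \eqref{eq:m} and Lemma \ref{lm:high}, the event $\Nc:=\{M>n^\delta\}\cup\{b(N_{k-1})>n^\delta(1+m_k)\}$ is negligible. Outside $\Nc$, if $S_k\ge x:=5n^{2\delta}(1+m_k)$, then $N_k\ge S_k/M$ gives
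\[
\Lc S_k+\tfrac12\Gamma S_k\le\tfrac32b(N_{k-1})-\tfrac12N_k\le-1.
\]
Lemma \ref{lm:drift} completes the induction. It follows that $N_k\le N_{k_1}\prec1$ for $k\ge k_1$, which proves the lemma at those levels.

Now let $k_0<k<k_1$, and assume the lemma at level $k-1$. By \eqref{eq:m},
\[
\bar b(N_{k-1})-\bar b(m_{k-1})\prec q_{k-1}^{d-1}z_{k-1}\le C\frac{m_k}{m_{k-1}}z_{k-1}\le Cz_k.
\]
Each of $\bar b(m_{k-1})-m_k$, $b(N_k)$ and $N_{k+1}$ is $\prec1+q_km_k\le z_k$. Therefore $\Lc N_k+N_k-m_k\prec z_k$ and $\Gamma N_k\prec m_k$. Apply Lemma \ref{lm:drift} to $H=\pm(N_k-m_k)$, with $t=1/(2\sqrt{m_k})$, $x=2n^\delta z_k$, and $\Nc$ the event that one of these two bounds is exceeded by a factor $n^\delta$. As $tx\ge n^\delta$, the claim follows at level $k$.
\end{proof}

\subsection{Upper bounds above the critical level}\label{sec:upper}

It is convenient to lower the threshold in \eqref{eq:ell}.

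\begin{Lemma}\label{lm:threshold}
Let $0<\alpha<1/3$. Replacing $n^{1/3}$ by $n^\alpha$ in \eqref{eq:ell} increases $\ell$ by at most one and multiplies $\hat B_k$ by $1+O(n^{-\alpha})$, uniformly in $k\le K$.
\end{Lemma}

\begin{proof}
The first claim holds because $\theta':=m_{\ell+1}\le n^{-1/3}$. Suppose $\ell$ does increase, so that $\theta>n^\alpha$. For $k\le\ell$, both versions of $\hat B_k$ equal $q_k^d(1+O(n^{-\alpha}))$. For $\ell<k\le K$, we have $\theta'=\eps\theta^d(1+O(1/n))$ by \eqref{eq:m}. Use the leading terms of $P_{d,0}$ and $\Psi_d$ at $\theta$, and the lowest terms of $\Phi_d$ and $\Psi_d$ at $\theta'$. Both versions then equal $n^{-d}(\theta'\rho^{k-\ell-1})^\kappa(1+O(n^{-\alpha}))$.
\end{proof}

For the rest of Section \ref{sec:proof}, $\alpha>0$ is a small constant depending only on $d$, and $\ell$ and $\theta$ are defined with $n^\alpha$ in place of $n^{1/3}$. We write $\Otil(x)$ for $O(n^{C_d\alpha}x)$, where $C_d$ depends only on $d$. Let $\Lambda:=\theta^d\Phi_d(\theta)$ under (S1) and $\Lambda:=\Psi_d(\theta)$ under (S2). By Lemma \ref{lm:threshold}, in proving Proposition \ref{prop:nu} we may take
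\begin{equation}\label{eq:muhat}
\hat\mu_k=\bar b(m_k)\ \ (k<\ell),\qquad\hat\mu_\ell=\eps\,\E h(\Poi(\theta)),\qquad\hat\mu_k=\eps\Lambda\rho^{\kappa(k-\ell)}\ \ (k>\ell).
\end{equation}
Both $\Lambda$ and $\E h(\Poi(\theta))$ are at least $\theta^\kappa$ and are $\Otil(\theta^\kappa)$.

If $k<\ell$, then $m_k>n^\alpha$. By Lemma \ref{lm:rel} and \eqref{eq:bbar}, $b(N_k)=\bar b(m_k)(1+O(n^{-c}))$ outside a negligible event. Since $\nu\le\pi$ and $\bar b(m_k)\ge n^{-d}$, Proposition \ref{prop:nu} follows in this case.

From now on let $\ell\le k\le K$, and put $U:=N_\ell$ and $V:=N_{\ell+1}$. By \eqref{eq:m}, $n^{-d}\le\theta\le n^\alpha$. By Lemma \ref{lm:rel} and \eqref{eq:m}, there is $c_1>0$ such that
\begin{equation}\label{eq:good}
\Gc:=\big\{U\le n^{2\alpha},\ |b(N_{\ell-1})-\theta|\le n^{-c_1}\theta\big\}\quad\text{satisfies}\quad\P(\Gc^c)\le\exp(-n^{c_1}).
\end{equation}

A queue can grow beyond length $j$ only when $\kappa$ queues have length at least $j$. We therefore charge each level below the top one for at least $\kappa$ tasks, even if some have since left. Define
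\[
\widetilde N_j:=\begin{cases}N_j\vee\kappa,&N_{j+1}\ge1,\\N_j,&N_{j+1}=0,\end{cases}\qquad
T_i:=\sum_{j>i}\widetilde N_j,\qquad T:=\sum_{j>\ell}\big(\widetilde N_j\wedge(\kappa+1)\big).
\]

\begin{Lemma}\label{lm:potential}
For integers $i,w\ge0$ and any $z>0$,
\[
\P(T_i\ge w+1)\le\E\big[b(N_i);\,T_i\ge w\big]\le z\,\P(T_i\ge w)+n\,\P(b(N_i)>z).
\]
\end{Lemma}

\begin{proof}
An arrival can raise $N_j$ only if $N_{j-1}\ge\kappa$. It then leaves $\widetilde N_{j-1}$ unchanged and raises $\widetilde N_j$ by at most one. Arrivals with $j>i$ have total rate at most $b(N_i)$, and the others do not affect $T_i$. A departure never increases $T_i$ and lowers it by at most $\kappa$. If $T_i\ge1$, a departure from a longest queue lowers it by at least one. Hence
\[
\Lc(T_i-w)^+\le b(N_i)\one_{\{T_i\ge w\}}-\one_{\{T_i\ge w+1\}},
\]
and \eqref{eq:stat} gives the first inequality. The second uses $b(N_i)\le n$.
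\end{proof}

The next bound has no additive error term. This is what makes Theorem \ref{thm:main} uniform in $k$.

\begin{Lemma}\label{lm:T}
We have $\P(U\ge\kappa)=O(\theta^\kappa)$, and for all real $w\ge1$,
\begin{equation}\label{eq:T}
\E\big[(1+U)^d;\,T\ge w\big]\le\theta^\kappa\big(n^{5d^2\alpha}\rho\big)^w.
\end{equation}
\end{Lemma}

\begin{proof}
Iterating Lemma \ref{lm:potential} with $i=\ell-1$ and $z=2\theta$ gives
\[
\P(U\ge\kappa)\le\P(T_{\ell-1}\ge\kappa)\le(2\theta)^\kappa+n^C\P(\Gc^c)=O(\theta^\kappa).
\]
For small $\alpha$ we have $n^{5d^2\alpha}\rho\le1/2$, so it suffices to prove \eqref{eq:T} for integers $w$. Let $z:=\eps n^{2d\alpha}\in[n^{-d},1/2]$.

Suppose $w\le n^{c_1/2}$. By Lemma \ref{lm:potential} with $i=\ell$, we have $\P(T_\ell\ge1)\le z\P(U\ge\kappa)+n\P(\Gc^c)$, and then $\P(T_\ell\ge w)\le C\theta^\kappa z^w+2n\P(\Gc^c)$. As $T\le T_\ell$, the left side of \eqref{eq:T} is at most $Cn^{2d\alpha}\theta^\kappa z^w+n^C\P(\Gc^c)$. This proves \eqref{eq:T}, because its right side is at least $\exp(-Cn^{c_1/2}\log n)$.

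Suppose $w>n^{c_1/2}$. Take $i:=\ell+\lceil\alpha w\rceil$, so that $T\le T_i+(\kappa+1)\lceil\alpha w\rceil$. Lemma \ref{lm:high} with $\delta=c_1/4$ gives $\P(b(N_i)>z)\le\P(N_i\ge n^{2\alpha})\le\exp(-cwn^c)$. Iterating Lemma \ref{lm:potential},
\[
\P(T\ge w)\le z^{w-(\kappa+1)\lceil\alpha w\rceil}+2n\exp(-cwn^c)\le2\big(n^{4d^2\alpha}\rho\big)^w.
\]
Finally, $2(1+n)^d\theta^{-\kappa}\le n^{d^2\alpha w}$ in this range of $w$.
\end{proof}

For $\alpha<1/(30d^3)$, Lemma \ref{lm:T} and $\rho\le C/n$ imply
\begin{equation}\label{eq:waste}
\E\Big[(1+U)^d;\,T\ge\Big(1+\frac1{2\kappa}\Big)w\Big]\le\Lambda\rho^w\,n^{-w/(4d)},\qquad w\ge1.
\end{equation}

\subsection{Proof of Proposition \ref{prop:nu}}\label{sec:exact}

By Condition \ref{con:nu} (a), every upper bound proved for $\pi$ also holds for $\nu$.

\smallskip\noindent\underline{Step 1: levels $\ell$ and $\ell+1$.}
Let $F_{j,a}:=(V)_j(U-j)_a\ge0$. We consider indices with $a+dj\le d^2$, where $j=0$ if $k=\ell$ and $0\le j\le\kappa$ if $k>\ell$. From \eqref{eq:rates},
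\begin{equation}\label{eq:LF}
\Lc F_{j,a}=a\,b(N_{\ell-1})F_{j,a-1}+j\,b(U)(V)_{j-1}(U-j)_a-(a+j)F_{j,a}+\Rc_{j,a},
\end{equation}
where
\[
\Rc_{j,a}:=-a\,b(U)F_{j,a-1}-j\,b(V)(V)_{j-1}(U-j)_a+aF_{j+1,a-1}+jN_{\ell+2}(V-1)_{j-1}(U-j)_a.
\]
On $\Gc$, the first two terms of $\Rc_{j,a}$ are $\Otil(\eps)$ and vanish unless $U\ge\kappa$ and $T\ge j$. The last two are $\Otil(1)$ and vanish unless $T\ge j+1$. Off $\Gc$, every term in \eqref{eq:LF} is at most $n^C$ in absolute value. Lemma \ref{lm:T} and \eqref{eq:good} thus give $\nu(|\Rc_{j,a}|)=\Otil(\theta^\kappa\eps^{j+1})$.

Truncating $F_{j,a}$ at $(1+n^{2\alpha})^{d^2}$ does not alter $\Lc F_{j,a}$ on $\Gc$. So Condition \ref{con:nu} (b) gives $\nu(\Lc F_{j,a})=\Otil(\hat\mu_k)+O(n^C\P(\Gc^c))$, which is also $\Otil(\theta^\kappa\eps^{j+1})$ by \eqref{eq:muhat}. Hence
\begin{equation}\label{eq:moments}
(a+j)\,\nu(F_{j,a})=a\theta\big(1+O(n^{-c})\big)\nu(F_{j,a-1})+j\,\nu\big(b(U)(V)_{j-1}(U-j)_a\big)+\Otil(\theta^\kappa\eps^{j+1}).
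\end{equation}

For $j=0$, induction on $a$ gives $\nu((U)_a)=(\nu(1)+O(n^{-c}))\theta^a+\Otil(\theta^\kappa\eps)$. We choose $\alpha$ so small that each of the finitely many $\Otil(\eps)$ factors in this proof is $O(n^{-1/2})$. Since $h$ is a nonnegative combination of falling factorials,
\begin{equation}\label{eq:levelell}
\nu(b(U))=\big(\nu(1)+O(n^{-c})\big)\,\eps\,\E h(\Poi(\theta)).
\end{equation}
This proves the proposition for $k=\ell$.

Assume from now on that $k>\ell$. We claim that
\begin{equation}\label{eq:Vk}
\nu((V)_\kappa)=\big(\nu(1)+O(n^{-c})\big)\Lambda\rho^\kappa.
\end{equation}
Under (S2), this follows from \eqref{eq:levelell} and \eqref{eq:moments} with $(j,a)=(1,0)$. Under (S1), substitute $v=U-j-a$ in \eqref{eq:gamma} and multiply by $(V)_{j-1}(U-j+1)_{a+1}$. This gives
\[
(U)_d(V)_{j-1}(U-j)_a=\sum_{i=0}^{d-1}\gamma_{j,a,i}F_{j-1,a+1+i}.
\]
Comparing \eqref{eq:moments} with \eqref{eq:P}, whose coefficients are nonnegative, we obtain by induction on $j$ and then on $a$ that
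\[
\nu(F_{j,a})=\eps^j\Big[\big(\nu(1)+O(n^{-c})\big)P_{j,a}(\theta)+\Otil(\theta^d\eps)\Big].
\]
The case $(j,a)=(d,0)$ is \eqref{eq:Vk}, because $\eps^dP_{d,0}(\theta)=\Lambda\rho^d$.

\smallskip\noindent\underline{Step 2: the $\kappa$ longest queues.}
Let $W:=\sum_{j>\ell}(N_j\wedge\kappa)$ be the total excess of the $\kappa$ longest queues over level $\ell$. Put $\nu_w:=\nu(W=w)$ and $w_*:=\kappa(k-\ell)$. If $T\le\kappa$, then $W=V\le\kappa$ and $(V)_\kappa=\kappa!\,\one_{\{W=\kappa\}}$. By Lemma \ref{lm:T}, the event $\{T>\kappa\}$ contributes $\Otil(\theta^\kappa\eps^{\kappa+1})$ to the integral of either side. So \eqref{eq:Vk} gives
\begin{equation}\label{eq:start}
\kappa!\,\nu_\kappa=\big(\nu(1)+O(n^{-c})\big)\Lambda\rho^\kappa.
\end{equation}

Let $\Cc:=\{N_j=\kappa\text{ for some }j>\ell\}$. This is the event that the $\kappa$ longest queues are longer than $\ell$ and strictly longer than all the others. By \eqref{eq:rates}, $W$ always increases at rate at most $b(U)$ and decreases at rate at most $\kappa$. On $\Cc$ it decreases at rate exactly $\kappa$. On $\Cc\cap\{W<w_*\}$ we have $N_K<\kappa$, and $W$ increases at rate exactly $b(\kappa)=\kappa\rho$.

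We next check that
\begin{equation}\label{eq:TW}
T\ge\Big(1+\frac1{2\kappa}\Big)W\qquad\text{on }\Cc^c\cap\{W\ge\kappa\}.
\end{equation}
Let $r:=M-\ell\ge1$, so that $W\le\kappa r$. Each level $j$ with $\ell<j<M$ has $N_j\ne\kappa$, and so contributes at least one more to $T$ than to $W$. The top level contributes at least as much to $T$ as to $W$. If $r=1$, then $V>\kappa$ and $T-W=1$. Thus $T-W\ge\max(1,r-1)\ge r/2$, which proves \eqref{eq:TW}.

For $\kappa\le w<w_*$, apply Condition \ref{con:nu} (b) to $F=\one_{\{W>w\}}$. This yields
\[
\kappa|\nu_{w+1}-\rho\nu_w|\le C\hat\mu_k+\kappa\,\P(W=w+1,\,\Cc^c)+\E\big[b(U)+b(\kappa);\,W=w,\,\Cc^c\big].
\]
By \eqref{eq:waste}, \eqref{eq:TW} and $\hat\mu_k\le\Lambda\rho^{w_*+1}$,
\[
\Big|\frac{\nu_{w+1}}{\rho^{w+1}}-\frac{\nu_w}{\rho^w}\Big|\le C\Lambda\big(\rho^{w_*-w}+n^{-w/(4d)}\big).
\]
The sum of the right side over $\kappa\le w<w_*$ is $O(\Lambda n^{-1/(4d)})$, however large $w_*$ is. With \eqref{eq:start} and $b(\kappa)=\eps\kappa!$, we conclude that
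\begin{equation}\label{eq:end}
b(\kappa)\,\nu_{w_*}=\big(\nu(1)+O(n^{-c})\big)\hat\mu_k.
\end{equation}

\smallskip\noindent\underline{Step 3: return to level $k$.}
If $N_{k+1}=0$ and $N_k\le\kappa$, then $W=w_*$ exactly when $N_k=\kappa$. Therefore, in every state,
\[
\big|b(N_k)-b(\kappa)\one_{\{W=w_*\}}\big|\le b(\kappa)\one_{\{N_{k+1}\ge1\}}+b(N_k)\one_{\{N_k>\kappa\}}.
\]
The first term on the right has expectation at most $b(\kappa)\mu_k$ by \eqref{eq:balance}. If $N_k>\kappa$, then $T\ge(1+1/\kappa)w_*$. Since $b(N_k)\le\eps U^d$, \eqref{eq:waste} gives
\begin{equation}\label{eq:excess}
\E\big[b(N_k);\,N_k>\kappa\big]\le n^{-1/(4d)}\hat\mu_k.
\end{equation}
Together with \eqref{eq:end}, this shows that
\[
\nu(b(N_k))=\big(\nu(1)+O(n^{-c})\big)\hat\mu_k+O(\eps\mu_k).
\]
Taking $\nu=\pi$ gives $\mu_k\le2\hat\mu_k$. The last term can then be absorbed for every $\nu$, which proves Proposition \ref{prop:nu} and Theorem \ref{thm:main}. \qed

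\section{Poisson limit for overflow times}\label{sec:poisson}

In this section and the next, $\ell$ and $\theta$ are again given by \eqref{eq:ell}.

\begin{proof}[Proof of Theorem \ref{thm:poisson}]
The counting process $Y_k$ has compensator $Z(t):=\int_0^tb(N_k(u))\,du$, which tends to infinity by ergodicity. Let $\tau$ be the time at which $Z$ reaches an independent exponential variable of mean one. Fix $s>0$, put $r:=s\hat\mu_k$ and $\varphi:=\E e^{-r\tau}$, and define
\[
\nu(F):=r\,\E\int_0^\tau e^{-ru}F(X(u))\,du.
\]
Stationarity gives $\nu\le\pi$, and $\nu(1)=1-\varphi$. Given $X$, the variable $\tau$ has density $b(N_k(u))e^{-Z(u)}$, so $\nu(b(N_k))=r\varphi$. For bounded $F$, Dynkin's formula gives
\[
\nu(\Lc F)=r\Big(\E\big[e^{-r\tau}F(X(\tau))\big]-\pi(F)+\nu(F)\Big).
\]
Thus Condition \ref{con:nu} holds with $A=3s$, and Proposition \ref{prop:nu} yields $s\varphi=1-\varphi+O(n^{-c})$. Hence $\varphi\to1/(1+s)$ for every $s>0$, and $\hat\mu_k\tau$ is asymptotically exponential with mean one.

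Write $\hat Z(t):=Z(t/\hat\mu_k)$. We have shown that $\E e^{-\hat Z(t)}=\P(\hat\mu_k\tau>t)\to e^{-t}$. By Theorem \ref{thm:main}, $\E\hat Z(t)=t\mu_k/\hat\mu_k\to t$. It follows that
\[
\E\big[e^{-\hat Z(t)}-e^{-t}+e^{-t}(\hat Z(t)-t)\big]\to0.
\]
By strict convexity, the integrand is nonnegative, and it is bounded away from zero when $\hat Z(t)$ is bounded away from $t$. So $\hat Z(t)\to t$ in probability, and by monotonicity the convergence is locally uniform in $t$.

A simple counting process whose compensator is continuous and tends to infinity is a rate-one Poisson process evaluated at that compensator \cite[Chapter II]{Bremaud}. The convergence of $Y_k(\cdot/\hat\mu_k)$ follows, and with it the limit law of its first point.

Finally, let $K=\infty$ and $k\ge\ell$. If $M(0)\le k$, then $M$ first exceeds $k$ at the first point of $Y_k$. Since $\P(M(0)>k)\le\mu_\ell=O(n^{-1/3})$, this proves \eqref{eq:runmax}.
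\end{proof}

\section{The mean-field formula and queue length tails}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:meanfield}]
By Theorem \ref{thm:main}, it suffices to consider $R_k:=\hat B_k/q_k^d$. Let $k_*:=\ell+1$ under (S1) and $k_*:=\ell$ under (S2). Passing to subsequences, we distinguish three cases.

If $k<k_*$, then $R_k=1$, and $n^\kappa q_k\ge cn^{1/3}$ by \eqref{eq:m} and \eqref{eq:ell}.

Let $k=k_*$. Under (S1), $n^dq_k\sim\lambda\theta^d$ and $R_k\sim P_{d,0}(\theta)/\theta^{d^2}$. Under (S2), $nq_k=\theta$ and $R_k=\Psi_d(\theta)/\theta^d$. Both polynomials are monic, have nonnegative coefficients, and have a nonzero term of lower order. So $R_k\ge1-o(1)$, and each of the conditions $R_k\to1$ and $n^\kappa q_k\to\infty$ is equivalent to $\theta\to\infty$.

Let $k>k_*$. We have $q_{k_*}\le n^{-2\kappa/3}$, and hence $n^\kappa q_k\le n^{-\kappa/3}\to0$. For $k_*<j\le k$,
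\[
\frac{R_j}{R_{j-1}}\ge\frac{\rho^\kappa}{q_{j-1}^{d(d-1)}}\ge c\,n^{\kappa(d-1)(2d/3-1)}\ge c\,n^{1/3},
\]
so $R_k\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tails}]
By \eqref{eq:balance} and symmetry, $\P(X_1>k)=\lambda B_k$. An arriving task joins a queue of length at least $k$ with probability $B_k$, so it waits longer than $t$ with probability $\sum_{k\ge0}\P(\Poi(t)=k)B_{k+1}$. The statements on $X_1$ and on the waiting time now follow from Theorem \ref{thm:main}.

For the longest queue, apply \eqref{eq:stat} to $(S_{k+1}-1)^+$ to get
\[
0\le\mu_k-\P(M>k)\le\E[N_{k+1};\,S_{k+1}\ge2]=\E[b(N_k);\,M>k].
\]
If $k\in\{\ell,\ell+1\}$, then $b(N_k)\prec n^{-1/3}$ by Lemma \ref{lm:rel}, and $\mu_k\ge n^{-C}$. The right side is then $O(n^{-1/4}\mu_k)$. If $k>\ell+1$, then \eqref{eq:excess} applies by Lemma \ref{lm:threshold}, and the right side is at most $b(\kappa)\mu_k+O(n^{-c}\mu_k)$.
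\end{proof}

\begin{Remark}
We have not treated loads with $n(1-\lambda)=n^{o(1)}$. By Remark \ref{rmk:load}, a rise of all $n$ queues together competes with the rise of $\kappa$ queues when $n(1-\lambda)$ is of order $\log n$. It would be interesting to find a formula covering that transition, and to allow $d$ to grow with $n$.
\end{Remark}

\appendix
\section{Proof of Lemma \ref{lm:poly}}\label{sec:poly}

For integers $r,s\ge0$, Vandermonde's identity gives $(v+r)_s=\sum_i\binom si(r)_{s-i}(v)_i$. Also $(v)_r(v)_s=\sum_i\binom ri\binom si\,i!\,(v)_{r+s-i}$. Hence $\gamma_{j,a,i}\ge0$, and comparing leading terms gives $\gamma_{j,a,d-1}=1$. By induction in \eqref{eq:P}, $P_{j,a}$ has nonnegative coefficients, is monic of degree $dj+a$, and is divisible by $\theta^{j+a}$.

For $j=1$ we have $\gamma_{1,a,i}=\binom{d-1}i(a)_{d-1-i}$, which vanishes unless $a+1+i\ge d$. A second induction shows that $\theta^d$ divides $P_{j,a}$ for all $j\ge1$. Thus $\Phi_d$ is a polynomial.

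Let $e_j$ be the coefficient of $\theta^d$ in $P_{j,d-j}$, so $e_0=1$. By the two divisibility properties, only the term $i=0$ on the right side of \eqref{eq:P} contributes to $e_j$. Since $\gamma_{j,d-j,0}=d!/(d-j+1)$,
\[
e_j=\frac{j\,(d-1)!}{d-j+1}\,e_{j-1}.
\]
Hence $e_d=((d-1)!)^d$ and $\Phi_d(0)=1$.

For $d=2$, the recursion gives $P_{1,0}=\theta^2$, $P_{1,1}=\theta^2/2+\theta^3$ and $P_{1,2}=\theta^3+\theta^4$. Then $P_{2,0}=2P_{1,1}+P_{1,2}=\theta^2(1+3\theta+\theta^2)$. \qed

\end{document}
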